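# Bounding the Error of Compositional Sparse Gaussian Processes with a Tangent Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process (GP) with an additive kernel can be approximated by giving each summand its own inducing variables. Tong, Tran, Bui and Choi (2021) bound the Kullback–Leibler (KL) error of this approximation, MultiSVGP, and show that their bound never exceeds the one for a single inducing group. Their argument combines a quoted KL estimate, explicit covariance calculations and a quoted eigenvalue inequality. We give a short, self-contained proof with the same constants, for any number of summands. Its main step bounds a Gaussian log-density by its tangent plane and averages over the part of the process that the inducing variables miss. The proof needs no determinants, no comparison of matrix inverses and no formula for the inducing covariances.

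## Introduction

Sums of simple kernels are widely used to build interpretable GP models. On large data sets these models are fitted through inducing variables, so it matters how far the resulting approximation lies from the exact posterior.

Tong et al. (2021, Proposition 1) answer this question for MultiSVGP. Much of the work in their proof is done by Lemma 1 of Burt, Rasmussen and van der Wilk (2019), which in turn rests on closed-form lower and upper bounds for the marginal likelihood. To apply that lemma, they derive the inter-domain covariances, invert a block matrix and expand three kernels by Mercer's theorem.

This paper works directly with the residual $f-\mathbb E[f\mid U]$, where $U$ collects the inducing variables. The residual is independent of $U$, which controls the KL divergence. It is also a least-squares error, which controls its own size.

The contributions are: (1) a proof of the whole proposition that uses neither of the quoted results; (2) examples showing that the conventions used in the original proof cannot be dropped from the statement.

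## Related work

Titsias (2009) introduces the variational approximation and computes its optimal evidence lower bound. Matthews et al. (2016) identify the slack in that bound with a KL divergence between processes. Titsias (2014) gives an upper bound on the evidence, which depends on the monotonicity of the determinant and of the inverse in the semidefinite order. Burt et al. (2019, 2020) estimate the difference of the two bounds, then combine eigenfunction inducing variables with Markov's inequality. We keep this last step. Later analyses by Wild, Kanagawa and Sejdinovic (2021) and Xun (2026) give finer information, and also start from the closed-form divergence.

The closest work in method is Shi, Titsias and Mnih (2020). They split the prior into an inducing part and an independent residual, and integrate out the inducing part to obtain lower bounds on the evidence. We use the same two operations to obtain an upper bound. Evaluating the likelihood at a projection of the process is also an established device (Seeger, Williams and Lawrence 2003; Cui et al. 2014).

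The comparison of the two constants is an inequality of Fan (1949), and our last step is the textbook proof of his maximum principle. What we add is the tangent estimate in place of the matrix analysis, and the use of least squares in place of the covariance calculations.

## Background

This section fixes the model and the approximating family.

### Gaussian Process

Let $p$ be the input distribution on $\mathcal X\subseteq\mathbb R^D$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p)$, and $|\cdot|$ for the Euclidean norm. Every GP $g$ below is centered and jointly measurable, with $\mathbb E\|g\|^2<\infty$. Its values $g(x)$ and its integrals $\langle g,\psi\rangle$ are then jointly Gaussian.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of its covariance operator, with orthonormal eigenfunctions $\phi_j$. A finite list is continued by $\lambda_j=0$ and $\phi_j=0$. The spectral decomposition of the operator reads

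$$\mathbb E\langle g,\psi\rangle^2=\sum_j\lambda_j\langle\phi_j,\psi\rangle^2,\qquad \psi\in L^2(p).\tag{1}$$

### Sparse Variational Gaussian Process

Let $f=g_1+\dots+g_m$ with independent $g_i\sim\mathcal{GP}(0,k_i)$, so that $f$ has kernel $k=\sum_i k_i$. Fixed weights can be absorbed into the $k_i$. Let $P$ be the prior law of $(g_1,\dots,g_m)$, and let $\mathbb E$ denote expectation under $P$.

Given inputs $x_1,\dots,x_N$, outputs $\mathbf y\in\mathbb R^N$ and noise variance $\sigma^2>0$, put $\mathbf f=(f(x_n))_{n\le N}$. The posterior is

$$d\hat P=\frac{\ell(\mathbf f)}{\mathbb E\,\ell(\mathbf f)}\,dP,\qquad \ell(\mathbf v)=\mathcal N(\mathbf y;\mathbf v,\sigma^2I).$$

Let $U$ be a finite vector of values or integrals of the $g_i$. The variational family consists of the laws $Q=q(U)P(\cdot\mid U)$ with $q$ Gaussian. The sparse approximation is the member that minimizes $\mathrm{KL}(Q\|\hat P)$. Marginalizing cannot increase the divergence, so all upper bounds below also hold for the laws of $f$ alone.

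## Error bound for the multi-inducing sparse Gaussian process

This section states the result and compares the two proofs.

**Inducing variables** From now on $(\lambda_j,\phi_j)$ are the eigenpairs of $k$, and $(\lambda_j^{(i)},\phi_j^{(i)})$ are those of $k_i$. Fix $M\ge1$. The approximations $Q_{\rm single}$ and $Q_{\rm multi}$ use, respectively,

$$U=\big(\langle f,\phi_j\rangle\big)_{j\le M}\qquad\text{and}\qquad U=\big(\langle g_i,\phi^{(i)}_j\rangle\big)_{i\le m,\ j\le M}.$$

For inputs drawn independently from $p$, Burt et al. (2019, Theorem 1) show that, with probability at least $1-\delta$,

$$\mathrm{KL}(Q_{\rm single}\|\hat P)\le\frac{C_{\rm single}}{2\sigma^2\delta}\Big(1+\frac{|\mathbf y|^2}{\sigma^2}\Big),\qquad C_{\rm single}=N\sum_{j>M}\lambda_j .$$

We do not use this bound. It is the case $m=1$ of the following statement, and the proposition of Tong et al. is the case $m=2$.

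**Proposition 1.** *Let $x_1,\dots,x_N$ be drawn independently from $p$, and let $0<\delta<1$. With probability at least $1-\delta$, for all $\mathbf y\in\mathbb R^N$,*

$$\mathrm{KL}(Q_{\rm multi}\|\hat P)\le\frac{C_{\rm multi}}{2\sigma^2\delta}\Big(1+\frac{|\mathbf y|^2}{\sigma^2}\Big),$$

*where*

$$C_{\rm multi}=N\sum_{j\le M}\Big(\lambda_j-\sum_{i=1}^m\lambda_j^{(i)}\Big)+N\sum_{j>M}\lambda_j .$$

*Moreover $C_{\rm multi}\le C_{\rm single}$, so this bound is at most the single-group bound.*

*Proof outline.* Reweight the prior by the likelihood of $\mathbb E[\mathbf f\mid U]$. A tangent inequality bounds the divergence of this law in terms of the mean squared residual. That residual is no larger than the error of truncating each $g_i$ in its own eigenbasis, which gives $C_{\rm multi}$. Truncating every $g_i$ in the eigenbasis of $f$ does no better, and gives $C_{\rm single}$. Appendix A contains the full proof.

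**Conventions** Three points are left implicit or are misprinted in the original statement. We settle each as the original proof requires.

1. The inducing variables are eigenfunction features, as in the appendix of Tong et al. Their algorithm uses point evaluations.
2. The law $q(U)$ is optimized over all Gaussians, as the lemma they quote assumes. Their algorithm factorizes $q$ over the groups.
3. $C_{\rm single}$ includes the factor $N$, as in the theorem they quote.

Appendix B shows that the proposition becomes false with point evaluations, with a factorized $q$, or without the factor $N$.

**Discussion** The table lists what each proof needs.

| Step | Original proof, with its quoted results | This proof |
|---|---|---|
| KL bound for fixed inputs | Optimized evidence lower bound; evidence upper bound by determinant and inverse monotonicity; estimate of their difference | One trial law, a tangent inequality and a scalar Gaussian moment generating function |
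| Expected residual | Inter-domain covariances; block inversion; three Mercer expansions | Conditional expectation minimizes squared error |
| Comparison of constants | Fan's inequality, quoted | Proved in one display |

The intermediate estimate (3) below has $\sigma^2$ where Burt et al. have the slightly better denominator $\sigma^2+t$. The original proof discards that improvement, so the proposition loses nothing.

## Conclusion

The MultiSVGP error bound follows from two properties of Gaussian conditioning: the residual is independent of the inducing variables, and its mean square is minimal. Used directly, they give the original constants for any number of additive components.

## Appendix A. Proof for Proposition 1

**Fixed inputs** Put

$$\mathbf h=\mathbb E[\mathbf f\mid U],\qquad \mathbf r=\mathbf f-\mathbf h,\qquad t=\mathbb E|\mathbf r|^2 .$$

By joint Gaussianity, $\mathbf h$ is linear in $U$, and $\mathbf r$ is a centered Gaussian vector independent of $U$. Define

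$$dQ=\frac{\ell(\mathbf h)}{\mathbb E\,\ell(\mathbf h)}\,dP .$$

This density is the exponential of a concave quadratic in $U$. Hence $Q$ belongs to the variational family, and under $Q$ the vector $\mathbf r$ keeps its law and stays independent of $U$. By the definition of the divergence,

$$\mathrm{KL}(Q\|\hat P)=\mathbb E_Q\log\frac{\ell(\mathbf h)}{\ell(\mathbf f)}+\log\frac{\mathbb E\,\ell(\mathbf f)}{\mathbb E\,\ell(\mathbf h)}.\tag{2}$$

The first term equals $\mathbb E_Q\big[|\mathbf r|^2-2\mathbf r^\top(\mathbf y-\mathbf h)\big]/(2\sigma^2)=t/(2\sigma^2)$.

For the second term, let $S=\operatorname{Cov}(\mathbf h)+\sigma^2I$ under the prior, and let $\mathbf a=S^{-1}\mathbf y$, so that $|\mathbf a|\le|\mathbf y|/\sigma^2$. Covariances add under Gaussian convolution, so $\mathbb E\,\ell(\mathbf h+\mathbf v)=\mathcal N(\mathbf y;\mathbf v,S)$ for each fixed $\mathbf v$. This gives the tangent inequality

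$$\frac{\mathbb E\,\ell(\mathbf h+\mathbf v)}{\mathbb E\,\ell(\mathbf h)}=\exp\big(\mathbf a^\top\mathbf v-\tfrac12\mathbf v^\top S^{-1}\mathbf v\big)\le e^{\mathbf a^\top\mathbf v}.$$

Average $\mathbf v$ over the law of $\mathbf r$, which is independent of $\mathbf h$:

$$\log\frac{\mathbb E\,\ell(\mathbf f)}{\mathbb E\,\ell(\mathbf h)}\le\log\mathbb E\,e^{\mathbf a^\top\mathbf r}=\tfrac12\mathbb E(\mathbf a^\top\mathbf r)^2\le\frac{t\,|\mathbf y|^2}{2\sigma^4}.$$

Since $Q_{\rm multi}$ minimizes the divergence over the family,

$$\mathrm{KL}(Q_{\rm multi}\|\hat P)\le\frac{t}{2\sigma^2}\Big(1+\frac{|\mathbf y|^2}{\sigma^2}\Big).\tag{3}$$

**Random inputs** For an orthogonal projection $A$ of $L^2(p)$, sum (1) over an orthonormal basis of $\ker A$ to get

$$e_i(A):=\mathbb E\|g_i-Ag_i\|^2=\sum_j\lambda_j^{(i)}\big(1-\|A\phi_j^{(i)}\|^2\big).\tag{4}$$

The same formula holds for $f$ with its own eigenpairs. The $g_i$ are independent and centered, so their mean squared errors add. Taking $A=0$ gives $\sum_j\lambda_j=\sum_{i,j}\lambda_j^{(i)}$. If $\Pi_i$ projects onto the span of $\phi_1^{(i)},\dots,\phi_M^{(i)}$, it follows that

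$$C_{\rm multi}=N\sum_i\sum_{j>M}\lambda_j^{(i)}=N\sum_i e_i(\Pi_i).$$

For each $x$, the predictor $\sum_i(\Pi_ig_i)(x)$ is a function of $U$, so its mean squared error is at least that of $\mathbb E[f(x)\mid U]$. Averaging over the inputs,

$$\mathbb E_{x_1,\dots,x_N}\,t\le N\,\mathbb E\Big\|\sum_i(g_i-\Pi_ig_i)\Big\|^2=N\sum_ie_i(\Pi_i)=C_{\rm multi}.$$

By Markov's inequality, $t\le C_{\rm multi}/\delta$ with probability at least $1-\delta$. This event does not involve $\mathbf y$, so (3) proves the first claim.

**Comparison of constants** Let $\Pi$ project onto the span of $\phi_1,\dots,\phi_M$. Fix $i$ and put $b_j=\|\Pi\phi_j^{(i)}\|^2\in[0,1]$. Bessel's inequality gives $\sum_jb_j\le M$. By (4),

$$e_i(\Pi)-e_i(\Pi_i)=\sum_{j\le M}\lambda_j^{(i)}(1-b_j)-\sum_{j>M}\lambda_j^{(i)}b_j\ge\lambda_M^{(i)}\Big(M-\sum_jb_j\Big)\ge0 .$$

Therefore $C_{\rm multi}\le N\sum_ie_i(\Pi)=N\,\mathbb E\|f-\Pi f\|^2=C_{\rm single}$. ∎

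## Appendix B. Detail of the conventions

This appendix concerns the formulation of Proposition 1 and is not part of its proof.

**The minimizer** The expectation of $\log(\ell(\mathbf h)/\ell(\mathbf f))$ is $t/(2\sigma^2)$ under every member $Q'$ of the family. Hence $\mathrm{KL}(Q'\|\hat P)=\mathrm{KL}(Q'\|Q)+\mathrm{KL}(Q\|\hat P)$. The minimum is therefore attained, at the trial law $Q$ itself.

**Point evaluations** Estimate (3) holds for any inducing variables, but the spectral constant does not. Let $p$ be uniform on $\mathcal X=\{1,2\}$, and let $k_1=k_2$ equal $1$ on the diagonal and $1/2$ off it. Each operator has eigenvalues $3/4$ and $1/4$. Take $M=1$, $\sigma=1$, $\mathbf y=0$ and $\delta=3/4$. Then $C_{\rm multi}=N/2$, and the claimed bound is $N/3$.

Suppose $U=(g_1(z_1),g_2(z_2))$, and let $n_1,n_2$ count the inputs at the two points. Each $g_i$ has residual variance $3/4$ at the point other than $z_i$. Thus $t\ge\frac32\min(n_1,n_2)$ for every choice of locations.

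Next, $|\mathbf f|^2\le N(f(1)^2+f(2)^2)$, and the covariance of $(f(1),f(2))$ has eigenvalues $3$ and $1$. This gives $\mathbb E\,e^{-|\mathbf f|^2/2}\ge(1+3N)^{-1}$. Every member $Q'$ of the family has $\mathbb E_{Q'}|\mathbf f|^2\ge t$, so

$$\mathrm{KL}(Q'\|\hat P)=\mathrm{KL}(Q'\|P)+\tfrac12\mathbb E_{Q'}|\mathbf f|^2+\log\mathbb E\,e^{-|\mathbf f|^2/2}\ge\tfrac34\min(n_1,n_2)-\log(1+3N).$$

By the law of large numbers the right side is $(3/8+o(1))N$. It exceeds $N/3$ with probability tending to one. The same calculation applies to the laws of $f$ alone.

**Factorized variational laws** Let $p$ be uniform on $[1,2]$, with $k_1(x,x')=1$, $k_2(x,x')=xx'$ and $M=1$. Then $f(x)=\xi_1+\xi_2x$ with independent standard normal $\xi_1,\xi_2$. The two inducing variables are nonzero multiples of $\xi_1$ and $\xi_2$, and $C_{\rm multi}=0$.

The posterior precision of $(\xi_1,\xi_2)$ has off-diagonal entry $\sigma^{-2}\sum_nx_n>0$. Every product law $q$ therefore has positive divergence and violates the bound. Since $f$ determines $(\xi_1,\xi_2)$, this also holds for the laws of $f$.

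**The factor $N$** If $k_1=k_2$ has more than $M$ positive eigenvalues, then $\lambda_j=2\lambda_j^{(1)}$ and $C_{\rm multi}=N\sum_{j>M}\lambda_j>0$. For $N\ge2$ this exceeds $\sum_{j>M}\lambda_j$, so the comparison needs the factor $N$ in $C_{\rm single}$.
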